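\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{intheorem}{Informal Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\Sw}{\textsc{Sw}}

\title{Tight Efficiency Bounds for Sequential Second-Price Auctions\\ in Sponsored Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Advertising slots can be sold one at a time, best slot first, by second-price auctions. Using linear programming duality, Nguyen Kim Thang gave a bound of 2 on the Bayesian price of anarchy (PoA) of this auction, for players who have independent valuations and do not overbid.

We lower the bound to $e/(e-1)\approx1.582$ and remove the independence assumption. Valuations, quality factors and click-through rates may have any joint distribution, and in this generality the bound is tight. The auctioneer may announce winners and winning bids between rounds, but not losing bids. This condition matters. If prices are announced, the PoA for identical slots is exactly $1+1/\sqrt2\approx1.707$, and over all joint distributions it is unbounded.
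\end{abstract}

\section{Introduction}

The price of anarchy (PoA) \cite{KP} of an auction is the largest ratio between the optimal welfare and the welfare of an equilibrium. It is hard to control when items are sold in sequence. Each round reveals information, so later bids are correlated even if valuations are not. Moreover, a player who deviates may be noticed and punished.

Nguyen Kim Thang \cite{Thang} developed a primal-dual method for bounding the PoA. One of the main new theorems obtained there concerns sponsored search: selling the slots by sequential second-price auctions has PoA at most 2 when valuations are independent and nobody overbids \cite[Informal Theorem 7 and Section 4.3.1]{Thang}. If bids may reach $r$ times the valuation, the bound is $1+r$. In this paper we improve both bounds under weaker assumptions, and we show how the PoA depends on what is announced between rounds.

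\subsection{A primal-dual approach by layers}

A dual solution of the assignment LP has one variable per player and one per slot. In \cite{Thang}, each of the two families is charged to the whole equilibrium welfare, which gives the factor 2.

We build a separate dual solution for each realization of the game, so independence plays no role. We split the click-through rates into layers, where layer $\ell$ is a market with $\ell$ identical slots. The dual price of a layer is proportional to the smallest winning bid of the first $\ell$ rounds. To bound the variables of the players, we let each player put a random floor under her equilibrium bids. The floor helps her in layers that she would have lost, and may cost her money in layers that she would have won. This cost arises only when the price of the layer is small compared with her valuation. Her valuation is therefore enough to cover both the cost and her share of the dual objective.

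\subsection{Overview of Results}

\paragraph{Hidden losing bids.}
In \cite{Thang}, bids depend on the history of outcomes, and an outcome is an assignment of slots to players. We take this to mean that the winners are announced. Our main theorem covers this case, and more generally any feedback that depends on past bids only through the winners and their winning bids.

\begin{intheorem}
With hidden losing bids, the PoA of sequential second-price auctions for sponsored search is at most $e/(e-1)$, for every joint distribution of valuations, quality factors and click-through rates. If bids may reach $r$ times the valuation, it is at most $r/(1-e^{-r})<1+r$. Both bounds are tight.
\end{intheorem}

The tight instances have an uncertain number of useful slots, correlated with the valuations. In the special case studied in \cite{Thang}, with fixed rates and independent valuations, we place the PoA between $4/3$ and $e/(e-1)$.

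\paragraph{Announced prices.}
A second price is a losing bid, so announcing it can expose a failed deviation. We show that this makes the auction less efficient. A different argument gives the exact PoA for identical slots.

\begin{intheorem}
For a known number of identical slots, arbitrary feedback and correlated valuations, the PoA is exactly $1+1/\sqrt2$. The lower bound holds with commonly known valuations, when winners, prices and a public random signal are announced. If the number of slots is also uncertain, the PoA with announced prices is unbounded.
\end{intheorem}

All our upper bounds hold for Bayes-Nash equilibria, and all our lower bounds use perfect Bayesian equilibria.

\subsection{Related works}

The closest work is \cite{Thang}, and we know of no better published bound for this auction. The sponsored search model is due to Edelman, Ostrovsky and Schwarz \cite{EOS} and Varian \cite{Varian}. For the one-shot generalized second-price auction, Caragiannis et al.\ \cite{CKK} proved a bound of $2.927$ with correlated valuations. Hartline, Hoy and Taggart \cite{HHT} proved $e/(e-1)$ for the one-shot first-price position auction. Splitting positions into layers is a standard device; see for example \cite{HHT2}.

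Sequential sales of identical items to unit-demand buyers go back to Milgrom and Weber \cite{MW}. Paes Leme, Syrgkanis and Tardos \cite{PST} studied the PoA of sequential first-price auctions, using deviations that follow the equilibrium up to a chosen round. We use such deviations in Section~\ref{sec:open}. Syrgkanis and Tardos \cite{ST} proved a bound of $1+e/(e-1)$ for sequential first-price matroid auctions with correlated valuations. From them we take the idea of a deviation that stays invisible as long as it does not change the outcome. The density $1/(1-\theta)$ of our floors also appears in \cite{LP,ST}. What we add is the layer-by-layer charging, which avoids paying a second time for the equilibrium winners.

Syrgkanis \cite{Syr} showed that $e/(e-1)$ is tight for a single first-price auction with correlated valuations. Our tight instance uses uncertain supply to reproduce the indifference behind that bound in a second-price format. Ahunbay, Lucier and Vetta \cite{ALV} obtained the same constant in a different sequential model, with two multi-unit buyers and full information.

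\subsection{Organization of Paper}
Section~\ref{sec:hidden} gives the model and treats hidden losing bids. Section~\ref{sec:open} treats announced prices.

\section{Sequential Auctions with Hidden Losing Bids}\label{sec:hidden}

\paragraph{Model.}
There are $n$ players and $n$ slots. A state $\omega$ is drawn from a common prior. It determines valuations per click $v_i\ge0$, quality factors $\alpha_i>0$, click-through rates $\beta_1\ge\dots\ge\beta_n\ge0$, and a priority order for breaking ties in each round. Player $i$ learns $v_i$ and possibly other information about $\omega$. Her \emph{effective valuation} is $V_i=\alpha_iv_i$.

Fix $r\ge1$. In round $j$, every player $i$ who is still present submits a bid $b_{ij}\in[0,rv_i]$. The case $r=1$ is the usual no-overbidding assumption. The player with the largest \emph{effective bid} $\alpha_ib_{ij}$ wins slot $j$ and leaves. The \emph{price} $P$ of the round is the largest effective bid of the other players present, or $0$ if there are none. The winner $i$ has utility $\beta_j(V_i-P)$.

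Before each round, every remaining player receives a message, which is a function of $\omega$ and of the earlier bids. We say that \emph{losing bids are hidden} if the messages are functions only of $\omega$, the earlier winners and their winning bids.

A strategy chooses a bid, possibly at random, from everything the player has seen and done. In a \emph{Bayes-Nash equilibrium}, no player can raise her expected utility by changing her strategy. In a \emph{perfect Bayesian equilibrium}, this also holds after every history, for beliefs that obey Bayes' rule whenever it applies.

Let $t_i$ be the slot of player $i$. The welfare is $\Sw=\sum_i\beta_{t_i}V_i$, and $\Opt$ is the largest welfare of any assignment in state $\omega$. We assume $\E[\Opt]<\infty$. The PoA is the supremum of $\E[\Opt]/\E[\Sw]$ over instances and equilibria. A \emph{realization} consists of $\omega$ and the random choices of all the strategies.

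\subsection{Efficiency of Equilibria}

\paragraph{Formulation.}
In each state, consider the assignment LP and its dual:
\[
\begin{aligned}
\max\ &\textstyle\sum_{i,j}\beta_jV_i\,x_{ij}\\
&\textstyle\sum_jx_{ij}\le1\quad\forall i\\
&\textstyle\sum_ix_{ij}\le1\quad\forall j\\
&x_{ij}\ge0\quad\forall i,j
\end{aligned}
\qquad\qquad
\begin{aligned}
\min\ &\textstyle\sum_iy_i+\sum_jz_j\\
&y_i+z_j\ge\beta_jV_i\quad\forall i,j\\
&y_i,z_j\ge0\quad\forall i,j.
\end{aligned}
\]
By weak duality, every feasible dual solution has value at least $\Opt$.

\begin{theorem}\label{thm:main}
If losing bids are hidden, then every Bayes-Nash equilibrium satisfies
\[
\E[\Sw]\ \ge\ \frac{1-e^{-r}}{r}\,\E[\Opt].
\]
In particular, without overbidding the PoA is at most $e/(e-1)$.
\end{theorem}

Fix a Bayes-Nash equilibrium $\sigma$. Let $p_j$ be the winning effective bid of round $j$ under $\sigma$. With $\beta_{n+1}=0$, put
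\[
\gamma=1-e^{-r},\qquad \delta_\ell=\beta_\ell-\beta_{\ell+1}\ge0,\qquad q_\ell=\min_{j\le\ell}p_j\qquad(1\le\ell\le n).
\]
Thus $\beta_j=\sum_{\ell\ge j}\delta_\ell$. The equilibrium condition is used only in the next lemma.

\begin{lemma}\label{lem:floor}
For every player $i$,
\[
\E\Bigl[\sum_{\ell<t_i}\delta_\ell\,(\gamma V_i-q_\ell)^+\Bigr]
\ \le\ (r-\gamma)\,\E\Bigl[\sum_{\ell\ge t_i}\delta_\ell V_i\,\one\{q_\ell<\gamma V_i\}\Bigr].
\]
\end{lemma}

\begin{proof}
For $\theta\in[0,\gamma]$, consider the following deviation. Player $i$ simulates $\sigma_i$, feeding it the messages she receives and the bids that $\sigma_i$ itself proposed. Whenever $\sigma_i$ proposes $b$, she submits $\max\{b,\theta v_i\}$. This bid is allowed because $\theta<1\le r$. Let $\Delta_i(\theta)$ be the resulting change in her utility in a given realization. Since $\sigma$ is an equilibrium, $\E[\Delta_i(\theta)]\le0$.

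Fix a realization. We claim that, for all but finitely many $\theta$,
\begin{equation}\label{eq:gain}
\Delta_i(\theta)\ \ge\ (1-\theta)V_i\sum_{\ell<t_i}\delta_\ell\one\{q_\ell<\theta V_i\}
\ -\ \theta V_i\sum_{\ell\ge t_i}\delta_\ell\one\{q_\ell<\theta V_i\}.
\end{equation}
If $V_i=0$, both sides vanish. Otherwise we may assume $\theta V_i\notin\{p_1,\dots,p_n\}$. Let $\tau$ be the first round with $p_\tau<\theta V_i$, or $\tau=n+1$ if there is none. Then $q_\ell<\theta V_i$ exactly when $\ell\ge\tau$.

Consider a round $j<\tau$ with $j\le t_i$, and suppose that all messages so far are the same as under $\sigma$. Then the opponents bid as under $\sigma$. If the floor changes the bid of $i$, her old and new effective bids are both at most $\theta V_i<p_j$. So the winner and the winning bid do not change. As losing bids are hidden, the next messages do not change either. By induction, $i$ is present in round $\min\{\tau,t_i\}$, and up to and including that round her opponents bid as under $\sigma$.

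\begin{description}
\item[Case 1: $\tau>t_i$.] Player $i$ wins slot $t_i$ at the same price, so $\Delta_i(\theta)=0$. The first sum in \eqref{eq:gain} vanishes, so the right-hand side is at most $0$.
\item[Case 2: $\tau\le t_i$.] In round $\tau$ her effective bid is $\theta V_i>p_\tau$. She wins slot $\tau$ at a price of at most $\theta V_i$. Under $\sigma$ her utility is at most $\beta_{t_i}V_i$. Hence
\[
\Delta_i(\theta)\ge\beta_\tau(1-\theta)V_i-\beta_{t_i}V_i
=(1-\theta)V_i(\beta_\tau-\beta_{t_i})-\theta V_i\beta_{t_i},
\]
which is the right-hand side of \eqref{eq:gain}.
\end{description}

Now integrate \eqref{eq:gain} over $[0,\gamma]$ against $d\theta/(1-\theta)$. We have
\[
\int_0^\gamma V_i\one\{q_\ell<\theta V_i\}\,d\theta=(\gamma V_i-q_\ell)^+,
\qquad
\int_0^\gamma\frac{\theta\,d\theta}{1-\theta}=-\ln(1-\gamma)-\gamma=r-\gamma.
\]
Using $\one\{q_\ell<\theta V_i\}\le\one\{q_\ell<\gamma V_i\}$ in the second sum, we get
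\[
\int_0^\gamma\frac{\Delta_i(\theta)}{1-\theta}\,d\theta\ \ge\
\sum_{\ell<t_i}\delta_\ell(\gamma V_i-q_\ell)^+-(r-\gamma)\sum_{\ell\ge t_i}\delta_\ell V_i\one\{q_\ell<\gamma V_i\}.
\]
Since $|\Delta_i(\theta)|\le r\beta_1V_i\le r\,\Opt$, Fubini's theorem applies. So the left-hand side has expectation at most $0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We construct a dual solution in every realization.

\medskip\noindent\textbf{Dual Variables.}
Give layer $\ell$ the price $q_\ell/\gamma$, and set
\[
y_i:=\sum_{\ell=1}^n\delta_\ell\Bigl(V_i-\frac{q_\ell}{\gamma}\Bigr)^+,
\qquad
z_j:=\sum_{\ell\ge j}\delta_\ell\,\frac{q_\ell}{\gamma}.
\]

\noindent\textbf{Feasibility.}
The variables are non-negative. Keeping only the layers $\ell\ge j$ in $y_i$ gives
$y_i+z_j\ge\sum_{\ell\ge j}\delta_\ell V_i=\beta_jV_i$.

\medskip\noindent\textbf{Bounding primal and dual.}
Exactly $\ell$ players have $t_i\le\ell$. Giving one copy of $q_\ell$ to each of them, we obtain
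\begin{align*}
\gamma\,\Opt\le\gamma\Bigl(\sum_iy_i+\sum_jz_j\Bigr)
&=\sum_\ell\delta_\ell\Bigl(\ell q_\ell+\sum_i(\gamma V_i-q_\ell)^+\Bigr)\\
&=\sum_i\sum_{\ell\ge t_i}\delta_\ell\max\{q_\ell,\gamma V_i\}
+\sum_i\sum_{\ell<t_i}\delta_\ell(\gamma V_i-q_\ell)^+.
\end{align*}
Take expectations and apply Lemma~\ref{lem:floor} to the last sum:
\[
\gamma\,\E[\Opt]\le\E\Bigl[\sum_i\sum_{\ell\ge t_i}\delta_\ell
\Bigl(\max\{q_\ell,\gamma V_i\}+(r-\gamma)V_i\one\{q_\ell<\gamma V_i\}\Bigr)\Bigr].
\]
If $q_\ell<\gamma V_i$, the term in parentheses equals $rV_i$. Otherwise it equals $q_\ell$, and $q_\ell\le p_{t_i}\le rV_i$ because $\ell\ge t_i$. Therefore
\[
\gamma\,\E[\Opt]\le r\,\E\Bigl[\sum_i\beta_{t_i}V_i\Bigr]=r\,\E[\Sw].\qedhere
\]
\end{proof}

\paragraph{Remark.}
The proof works for any price that is determined by the effective bids of the round and lies between $0$ and the winning one. So Theorem~\ref{thm:main} also holds for sequential first-price auctions. There the price is the winning bid, and it may be announced.

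\subsection{Tightness}

In all our lower bounds the quality factors equal $1$. We say that the players enter the \emph{truthful phase} if from then on everybody bids her valuation in every round.

\begin{lemma}\label{lem:truthful}
Suppose that in every state all valuations are at most $1$, and there are more players with valuation $1$ than slots with a positive rate. If the truthful phase starts after any history, then every remaining player gets utility $0$ and cannot get more by deviating, whatever her beliefs.
\end{lemma}

\begin{proof}
If $\beta_j>0$, then at least $j+1$ players have valuation $1$, and only $j-1$ players have left before round $j$. So every player in that round faces an opposing bid of $1$ and cannot gain. Bidding truthfully never gives negative utility.
\end{proof}

\begin{theorem}\label{thm:tight}
For every $r\ge1$ and $\varepsilon>0$, there is an instance in which only the winners are announced and some pure perfect Bayesian equilibrium has
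$\E[\Sw]\le\bigl(\frac{1-e^{-r}}r+\varepsilon\bigr)\E[\Opt]$.
\end{theorem}

\begin{proof}
In the instance, slots get cheaper over time, but the useful ones may run out. This makes the players with high valuations indifferent between buying and waiting.

\medskip\noindent\textbf{Instance.}
Fix integers $m\ge1$ and $M\ge2$. Divide the first rounds into consecutive blocks $B_0,\dots,B_m$ with $|B_t|=M^{t+1}$. Let $N_h=|B_0|+\dots+|B_h|$, and note that $|B_m|<N_m+1<2|B_m|$. Put
\[
\varphi=\frac{2|B_m|-N_m-1}{N_m+1}\in(0,1),\qquad
x_t=1-\varphi\,e^{r(t/m-1)}\quad(0\le t<m).
\]
The numbers $x_t$ lie in $(0,1)$ and decrease with $t$. For $t<m$, each round of $B_t$ has one \emph{owner}, an \emph{early} player with valuation $x_t/r$. Each round of $B_m$ has a pair of owners, called \emph{late} players. Every player owns exactly one round. Ties are broken by a fixed order.

Nature draws a level $h\in\{0,\dots,m\}$ with probability proportional to $\pi_h/(N_h+1)$, where
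\[
\pi_h=e^{-rh/m}(1-e^{-r/m})\quad(h<m),\qquad \pi_m=e^{-r}.
\]
The first $N_h$ slots have rate $1$ and the others have rate $0$. A random set of $N_h+1$ late players have valuation $1$, and the other late players have valuation $0$. For $h<m$ this set is uniform. For $h=m$ it is uniform among the sets of that size that meet every pair. Players learn only their own valuations. Lemma~\ref{lem:truthful} applies, and $\Opt=N_h$.

\medskip\noindent\textbf{Strategies.}
As long as every round has been won by one of its owners, we say that play is \emph{regular}. During regular play, an early player of block $B_t$ bids $x_t$ in her own round, and a late player bids her valuation in her own round. All other bids are $0$. As soon as play is not regular, the truthful phase starts.

\medskip\noindent\textbf{Equilibrium.}
By Lemma~\ref{lem:truthful} we only need to check regular histories. Players with valuation $0$ have no choice. An early player gets her own slot for free. An earlier slot would cost at least her valuation, and a later slot has no larger rate. So her strategy is optimal.

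Consider a late player with valuation $1$. From the start of $B_m$ on, utility can be nonzero only if $h=m$. In that case she faces a bid of $1$ in every useful round, except in her own round when her partner has valuation $0$. She then wins for free. So from the start of $B_m$ on, her strategy is optimal in every state.

At level $h$, a given late player has valuation $1$ with probability $(N_h+1)/(2|B_m|)$. Her posterior on $h$ is therefore $\pi$. Regular play before $B_m$ is the same in all states, so this posterior does not change. At level $m$, exactly $2|B_m|-N_m-1$ of the $N_m+1$ players with valuation $1$ have a partner with valuation $0$. Hence waiting gives her expected utility $\varphi\pi_m=\varphi e^{-r}$. Losing bids before $B_m$ have no effect. Winning a round of $B_t$ with $t<m$ gives
\[
(1-x_t)\sum_{h\ge t}\pi_h=(1-x_t)\,e^{-rt/m}=\varphi e^{-r}.
\]
So she cannot gain by deviating.

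\medskip\noindent\textbf{Welfare.}
At a level $h<m$ the welfare is $\sum_{t\le h}|B_t|x_t/r$. At level $m$ it lies between $|B_m|$ and $N_m$. Let $M\to\infty$ with $m$ fixed. Then $\varphi\to1$ and $|B_h|/(N_h+1)\to1$ for every $h$, so
\[
\frac{\E[\Sw]}{\E[\Opt]}\ \longrightarrow\
\pi_m+\frac1r\sum_{h<m}\pi_h\bigl(1-e^{r(h/m-1)}\bigr)
=\frac{1-e^{-r}}r+e^{-r}\Bigl(1-\frac mr\bigl(1-e^{-r/m}\bigr)\Bigr).
\]
The last term tends to $0$ as $m\to\infty$.
\end{proof}

For fixed rates and independent valuations, we have a smaller lower bound.

\begin{proposition}\label{prop:small}
With $r=1$, commonly known valuations and rates, and only winners announced, the PoA of perfect Bayesian equilibria is at least $4/3$.
\end{proposition}

\begin{proof}
Let $\beta=(1,1,0,0)$. Players $1,2$ have valuation $1/2$ and players $3,4$ have valuation $1$. Ties go to the smallest index. In round 1, player $1$ bids $1/2$ or $0$ with equal probability, player $2$ bids $1/2$, and the others bid $0$. In round 2, one player bids $1$ and the rest bid $0$. This is player $3$ if round 1 was won by player $1$ or $4$, and player $4$ otherwise.

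Round 2 is in equilibrium after every history, and it gives nothing to players $1$ and $2$. So in round 1, bidding truthfully is optimal for player $2$, and player $1$ gets $0$ from any bid. Players $3$ and $4$ each expect utility $1/2$. In round 1, a bid of at most $1/2$ by either of them changes nothing, and a larger bid also yields $1/2$. The welfare is $3/2$, while $\Opt=2$.
\end{proof}

\section{Sequential Auctions with Announced Prices}\label{sec:open}

\paragraph{Model.}
We keep the model of Section~\ref{sec:hidden} with $r=1$, but now allow arbitrary messages. A floor that fails to win can change the announced price, so Lemma~\ref{lem:floor} is no longer available.

\subsection{Identical Slots}

Here $\beta_1=\dots=\beta_k=1$ and $\beta_j=0$ for $j>k$, where $k$ is fixed. The joint distribution of valuations and quality factors is arbitrary. Put
\[
\rho=1+\frac1{\sqrt2},\qquad c=\frac{1+\sqrt2}2.
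\]

\begin{lemma}\label{lem:quad}
For all $0\le a\le k$ and $d\ge0$,
\[
\min\{k,a+d\}\le\rho a+\frac ck\Bigl(d(k-a)-\frac{a^2}2\Bigr).
\]
\end{lemma}

\begin{proof}
By scaling, let $k=1$. For $d\ge1-a$, the left-hand side is constant and the right-hand side is non-decreasing in $d$. For $0\le d\le1-a$, both sides are affine in $d$. So it is enough to check $d=0$ and $d=1-a$. At these two points, the right-hand side minus the left-hand side equals
\[
a\Bigl(\frac1{\sqrt2}-\frac{ca}2\Bigr)
\qquad\text{and}\qquad
\frac c2\bigl(a-2+\sqrt2\bigr)^2,
\]
respectively. Both are non-negative, because $a\le1$ and $c<\sqrt2$.
\end{proof}

\begin{theorem}\label{thm:identical}
For identical slots and arbitrary messages, every Bayes-Nash equilibrium satisfies $\E[\Opt]\le\rho\,\E[\Sw]$. As $k\to\infty$, the ratio $\rho$ is approached by perfect Bayesian equilibria with commonly known valuations, in which the messages consist of winners, prices and public random signals.
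\end{theorem}

\begin{proof}
Fix an equilibrium, and let $w_j$ be the effective valuation of the winner of slot $j$.

\medskip\noindent\textbf{Deviations.}
For a player $i$ and a round $j\le k$, let $i$ follow her strategy before round $j$ and bid $v_i$ from round $j$ on. The opposing bids in rounds $1,\dots,j$ do not change. If $t_i\le j$, her slot and price do not change. If $t_i>j$, the largest opposing effective bid in round $j$ is at most $w_j$. She then gets at least $(V_i-w_j)^+$, and she gives up at most $V_i\one\{t_i\le k\}$. Summing the equilibrium conditions over all $i$ and all $j\le k$ gives
\begin{equation}\label{eq:pairs}
\E\Bigl[\sum_{j\le k<t}(w_t-w_j)^+-\sum_{j<t\le k}\min\{w_j,w_t\}\Bigr]\le0,
\end{equation}
where we used $(w_t-w_j)^+-w_t=-\min\{w_j,w_t\}$.

\medskip\noindent\textbf{Bounding the optimum.}
For $x\ge0$, let $a(x)=|\{j\le k:w_j>x\}|$ and $d(x)=|\{t>k:w_t>x\}|$. Then
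\[
\Sw=\int_0^\infty a(x)\,dx,\qquad \Opt=\int_0^\infty\min\{k,a(x)+d(x)\}\,dx.
\]
The two sums in \eqref{eq:pairs} are the integrals of $d(x)(k-a(x))$ and of $a(x)(a(x)-1)/2$. Hence
\[
\E\int_0^\infty\Bigl(d(x)\bigl(k-a(x)\bigr)-\frac{a(x)^2}2\Bigr)dx\le0.
\]
Integrating Lemma~\ref{lem:quad} and taking expectations gives $\E[\Opt]\le\rho\,\E[\Sw]$.

\medskip\noindent\textbf{Instance.}
For the lower bound, take $k\ge2$. There are $k+1$ \emph{strong} players with valuation $1$ and $k$ \emph{weak} players with valuation $0$. Ties favour weak players, and some weak player is present in each of the first $k$ rounds. Winners and prices are announced. A fresh uniformly random ordering of the players is displayed before each round. Lemma~\ref{lem:truthful} applies, and $\Opt=k$. Put
\[
A=\lfloor(2-\sqrt2)k\rfloor,\qquad D=k+1-A,\qquad
\lambda_\nu=\frac{\nu-1}{D+\nu-1}\quad(1\le\nu\le A).
\]

\noindent\textbf{Strategies.}
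Play starts in a regular phase with a public counter $\nu=A$. Let $s$ be the number of useful slots not yet sold. One strong player is the \emph{favourite}. Whenever this role is vacant, it goes to the first remaining strong player in the displayed ordering. If $s=\nu$, the favourite bids $1$. If $s>\nu$, she bids $0$ with probability $\lambda_\nu$ and bids $1$ otherwise. Everybody else bids $0$. The regular phase continues in exactly two cases:
\begin{itemize}
\item $s>\nu$ and a weak player wins. The favourite and the counter stay the same.
\item $\nu>1$ and the favourite wins at price $0$. The counter decreases by one.
\end{itemize}
In every other case the truthful phase starts. Throughout the regular phase, $1\le\nu\le s$ and exactly $D+\nu$ strong players are present.

\medskip\noindent\textbf{Equilibrium.}
From any regular history, the strategies give free slots to exactly $\nu$ more strong players. These are the favourite and a uniformly random set of $\nu-1$ of the other $D+\nu-1$. So the favourite gets utility $1$, the most possible, and every other strong player expects $\lambda_\nu$.

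Suppose that one of these other players makes a positive bid. With probability at most $\lambda_\nu$, the favourite bids $0$ and the deviator gets $1$. Otherwise the deviator either wins at price $1$, or loses and makes the price positive, which starts the truthful phase. In both cases she gets $0$. So no deviation in a single round is profitable. The horizon is finite, and the continuation depends only on the public history. By backward induction and Lemma~\ref{lem:truthful}, the profile is a perfect Bayesian equilibrium.

\medskip\noindent\textbf{Welfare.}
The difference $s-\nu$ starts at $k-A$ and decreases by one with each weak win. In the truthful phase, strong players win all the useful slots. So the number of useful slots won by weak players is distributed as $\min\{k-A,G\}$. Here $G=G_1+\dots+G_A$, and the $G_\nu$ are independent with $\Pr[G_\nu\ge g]=\lambda_\nu^g$ for integers $g\ge1$.

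The variable $G_\nu$ has mean $\mu_\nu=(\nu-1)/D\le\sqrt2$ and variance $\mu_\nu(1+\mu_\nu)$. Therefore
\[
\E[G]=\frac{A(A-1)}{2D}=(\sqrt2-1)k+O(1),\qquad \operatorname{Var}G=O(k).
\]
Also $k-A=(\sqrt2-1)k+O(1)$. It follows that $\E[\Sw]=(2-\sqrt2)k+O(\sqrt k)$. Since $1/(2-\sqrt2)=\rho$, the proof is complete.
\end{proof}

\paragraph{Remark.}
Theorem~\ref{thm:main} allows public random signals, and $\rho>e/(e-1)$. So the additional loss in this instance is due to the announced prices.

\subsection{An Uncertain Number of Slots}

With announced prices, no constant bound holds in the full generality of Theorem~\ref{thm:main}.

\begin{proposition}
If winners and prices are announced, and rates may be correlated with valuations, then the PoA of pure perfect Bayesian equilibria is unbounded.
\end{proposition}

\begin{proof}
Take $B_t$ and $N_h$ as in Theorem~\ref{thm:tight}, with $N_{-1}=0$. The players are $1,\dots,N_m+1$, and we identify player $j$ with round $j$. Ties go to the smallest index. At level $h$, the first $N_h$ slots have rate $1$ and the others have rate $0$.

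At a level $h<m$, valuation $1$ goes to the players of $B_0,\dots,B_{h-1}$ and to a uniformly random set of $|B_h|+1$ players of $B_m$. All others have valuation $0$. At level $m$, everybody has valuation $1$. The prior weight of level $h$ is proportional to $1/(|B_h|+1)$ for $h<m$, and to $1/|B_m|$ for $h=m$. Players learn only their own valuations. Lemma~\ref{lem:truthful} applies.

Player $j$ bids her valuation in round $j$ and bids $0$ before it. The truthful phase starts as soon as some round $j$ is not won by player $j$ at price $0$. Until then, the announcements are the same in all states. We check the players with valuation $1$.
\begin{itemize}
\item A player of $B_t$ with $t<m$ knows that $h>t$. She gets utility $1$, the most possible.
\item Player $N_m+1$ knows that $h=m$, and she faces a bid of $1$ in every useful round.
\item A player of $B_m$ has a uniform posterior on $h$ and expects $1/(m+1)$. Suppose that her first positive bid is in a block $B_t$ with $t<m$. If $h<t$, no useful slot remains. If $h>t$, she loses and starts the truthful phase. So she gains only if $h=t$. If she makes no positive bid before $B_m$, she gains only if $h=m$. Either way she expects at most $1/(m+1)$.
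\end{itemize}
Thus the profile is a perfect Bayesian equilibrium. We have $\Opt=N_h$, while $\Sw=N_{h-1}$ for $h<m$ and $\Sw=N_m$ for $h=m$. As $M\to\infty$, the ratio $\E[\Opt]/\E[\Sw]$ tends to $m+1$.
\end{proof}

\section{Conclusion}

Building the dual solution by layers lowers the bound of \cite{Thang} from $2$ to $e/(e-1)$. The new bound needs no independence, and it is exact over general priors. Two questions remain for fixed rates and independent valuations. With hidden losing bids, we do not know where the PoA lies between $4/3$ and $e/(e-1)$. With announced prices and unequal rates, we prove the lower bound $1+1/\sqrt2$ but no new upper bound.

\end{document}
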